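\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumerate,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\W}{\mathbf{W}}
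\newcommand{\X}{\mathbf{X}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\crs}{c_{\mathrm{res}}}
\newcommand{\cph}{c_{\phi}}

\title{Universal Conditioning Results for Deep Residual Networks: Memorization Transfers Between Activations but the Least Eigenvalue Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for wide networks are stated in terms of the least eigenvalue $\lambda(\X)$ of a limiting tangent kernel. This number depends on the activation and on the initialization scale as well as on the data. We ask what good conditioning for one network implies for another network on the same separated data, uniformly in the sample size $n$ and in the dimension. We prove that every other non-polynomial kernel then has least eigenvalue $\Omega(1/n)$, interpolates all bounded labels with squared norm $O(n)$, and fits them with mean squared error $O(1/t)$ at time $t$. The exponents are optimal. There are data sets for which $\lambda(\X)$ is of constant order with softplus and at most $n^{-1+\epsilon}$ with GELU, and an arbitrarily small decrease of the initialization scale can send $\lambda(\X)$ to zero. The part of the conditioning that transfers also survives large movements of the weights. As a consequence, if the data are well conditioned for any one kernel, then gradient descent on a shallow or sufficiently deep residual network (ResNet) with a standard smooth activation reaches mean absolute error $\epsilon$ at width $n\,\mathrm{polylog}(n)/\epsilon^2$. No randomness or incoherence of the data is assumed.
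\end{abstract}

\section{Introduction}

Overparameterized networks trained by gradient descent can fit even random labels \cite{zhang}, and in practice they do so for many choices of activation function. The usual explanation passes through the neural tangent kernel \cite{jacot,du}. If $\bm\Sigma(\X)$ is the kernel matrix of the data, then its least eigenvalue $\lambda(\X)$ controls the convergence rate, and $\y^T\bm\Sigma(\X)^{-1}\y$ controls how far the weights must travel to fit the labels $\y$ \cite{arora}. For one hidden layer and smooth activations, the width $m=\Omega(n\|\X\|^2/\lambda(\X)^2)$ is shown to suffice in \cite{oymak}. This is quadratic in $n$ for correlated data. Linear or smaller widths are obtained in \cite{nguyenmondelli,bombari,marion} with specially chosen initializations.

Our starting point is the paper of Gulcu \cite{gulcu}, which states a convergence theorem for Gaussian-initialized ResNets of width $m=\Omega(n/\lambda(\X))$. That paper treats $\lambda(\X)$ as a constant of the data set. Moreover, the proof of its Lemma~5.1 uses an inequality saying that a slight shrinking of the initial weights costs only a constant factor in the least eigenvalue. This raises a question. \emph{Is being well conditioned a property of the data, or does it depend on the activation and on the scale?}

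Existing estimates treat one kernel at a time. Random data are considered in \cite{nmm,montanari}, and dimension-dependent bounds for ReLU on arbitrary data are given in \cite{karhadkar}. For unit vectors with $|\ip{\x_i}{\x_j}|\le 1-\delta$, the standard argument observes that the Hadamard power $(\X\X^T)^{\odot k}$ is diagonally dominant once $k\ge\delta^{-1}\log(2n)$; see \cite{panigrahi} and, more recently, \cite{becchetti}. For fixed $\delta$ the resulting bounds on $\lambda(\X)$ are inverse polylogarithmic for ReLU, $e^{-O(\sqrt{\log n})}$ for tanh, $n^{-O(1/\delta)}$ for GELU and $n^{-O(\log\log n)}$ for the sine. None of them gives $\y^T\bm\Sigma(\X)^{-1}\y=O(n)$. Comparisons between kernels are available when their Hilbert spaces coincide, as for deep and shallow ReLU networks \cite{bietti,chenxu}, but the spaces of ReLU, tanh and GELU are very different. The possibility of a universality phenomenon for training is mentioned in \cite{panigrahi}, where it is shown that smooth and non-smooth activations behave differently on low-dimensional data. Table~\ref{tab} lists the closest results.

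\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
Paper & Hypothesis on the data & Conclusion\\
\hline
\cite{panigrahi,becchetti} & separated & $(\X\X^T)^{\odot k}$ invertible for $k=\Omega(\log n)$\\
\hline
This paper & separated, $\lambda\ge c$ for one kernel & $(\X\X^T)^{\odot k}$ invertible for a constant $k$\\
\hline
\cite{bietti,chenxu} & fixed dimension & deep and shallow ReLU kernels are comparable\\
\hline
This paper & separated, $\lambda\ge c$ for one kernel & $\y^T\K^{-1}\y=O(n\|\y\|_\infty^2)$, any non-polynomial kernel\\
\hline
\cite{oymak} & $\lambda\ge c$ for the trained activation & zero loss for $m=\Omega(n\|\X\|^2)$\\
\hline
This paper & separated, $\lambda\ge c$ for one kernel & error $\epsilon$ for $m=n\,\mathrm{polylog}(n)/\epsilon^2$\\
\hline
\end{tabular}
\caption{Conditioning and convergence results for deterministic data.}
\label{tab}
\end{table}

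We answer the question in three parts.
\begin{enumerate}[i.]
\item In the kernel regime, the ability to memorize depends only on the data. If one kernel makes constant progress on random labels in constant time on every subset of the data, then every non-polynomial kernel interpolates all bounded labels with squared norm $O(n)$.
\item The least eigenvalue does depend on the network. A change of activation costs at most a factor $O(n)$, and it can cost $n^{1-\epsilon}$. For each of softplus, sigmoid, tanh, GELU, erf and sine, any decrease of the scale can cost an unbounded factor. In particular, the rescaling step in \cite{gulcu} is not valid, and we use no result of that paper.
\item The inequality behind the first part holds for the finite-width Jacobian, up to logarithms, on a ball of radius $\sqrt m/\mathrm{polylog}(n)$. This gives approximate fitting at nearly linear width.
\end{enumerate}

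Section~\ref{setup} fixes the model and the notation. The transfer inequality is derived in Section~\ref{transfer}, and the data sets that show its sharpness are built in Section~\ref{upper}. Section~\ref{variation} follows the Jacobian over a ball around the initialization. The main theorems and some open questions are in Section~\ref{main}.

\section{Problem Setup}
\label{setup}

A data set is a matrix $\X\in\R^{n\times d}$ whose rows $\x_1,\dots,\x_n$ are unit vectors. We write $\G=\X\X^T$, and we call $\X$ \emph{$\delta$-separated} if $|\G_{ij}|\le1-\delta$ for $i\ne j$. The symbol $\odot$ denotes the Hadamard product. Norms without a subscript are Euclidean for vectors and tensors and spectral for matrices.

\subsection{ResNet model}

We use the model of \cite{du,gulcu}, with even width $m$, depth $H$ and fixed constants $\cph,\crs>0$:
\begin{align}
\x^{(1)}&=\sqrt{\frac{\cph}{m}}\,\phi\big(\W^{(1)}\x\big),\nonumber\\
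\x^{(h)}&=\x^{(h-1)}+\frac{\crs}{H\sqrt m}\,\phi\big(\W^{(h)}\x^{(h-1)}\big),\quad 2\le h\le H,\nonumber\\
f(\x,\bt)&=\ba^T\x^{(H)}.\label{resnet}
\end{align}
The labels satisfy $\|\y\|\le\sqrt n$. The vector $\ba$ is fixed, with $m/2$ entries equal to $1$ and $m/2$ equal to $-1$. The parameters $\bt=(\W^{(1)},\dots,\W^{(H)})$ start from a point $\bt_0$ with i.i.d.\ $\mathcal N(0,1)$ entries. With the residual $\br(\bt)=(f(\x_i,\bt)-y_i)_{i\le n}$ and its Jacobian $\Jc(\bt)$, gradient descent on $\frac12\|\br\|^2$ reads
\[
\bt_{t+1}=\bt_t-\eta\,\Jc(\bt_t)^T\br(\bt_t).
\]
The number $\lambda(\X)$ of \cite{oymak,gulcu} is the least eigenvalue of
\begin{equation}\label{sigma}
\bm\Sigma(\X)=\E_{\w\sim\mathcal N(0,\sigma^2\I)}\big[\phi'(\X\w)\phi'(\X\w)^T\big]\odot\G
\end{equation}
at the scale $\sigma=1$. When comparing kernels we allow any $\sigma>0$.

\subsection{Kernel Conditioning Overview}

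A \emph{kernel} is a series $\kappa(s)=\sum_{k\ge0}b_ks^k$ with $b_k\ge0$ and $0<\kappa(1)<\infty$. Its matrix is $\K_\kappa=\sum_kb_k\G^{\odot k}$, with least eigenvalue $\lambda_\kappa(\X)$. The Hermite expansion of $\phi'(\sigma\,\cdot)$ shows that \eqref{sigma} is the matrix of a kernel $\kappa_{\phi,\sigma}$, which is a polynomial only if $\phi$ is \cite{daniely}. The linearized gradient flow started from the zero function has error $e^{-t\K_\kappa}\y$ at time $t$.

Our hypothesis will be weaker than a bound on $\lambda_\kappa(\X)$. Writing $\K_S$ for the principal submatrix of $\K_\kappa$ indexed by $S$, we put
\begin{equation}\label{tau}
\tau_\kappa(\X)=\min_{S\ne\emptyset}\frac{1}{|S|}\tr\big[\K_S(\K_S+\I)^{-1}\big]\ \ge\ \frac{\lambda_\kappa(\X)}{1+\lambda_\kappa(\X)}.
\end{equation}
This is the smallest effective dimension per sample of a subset of the data.

The feature map of $\kappa$ on the unit ball is $\Phi(\z)=\bigoplus_k\sqrt{b_k}\,\z^{\otimes k}$. The functions $g=\ip{\bh}{\Phi(\cdot)}$ form its reproducing kernel Hilbert space, and $\|g\|_\kappa$ is the least possible $\|\bh\|$. If $g=\sum_\beta g_\beta\zeta^\beta$ in the coordinates $\zeta$, then
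\begin{equation}\label{norm}
\|g\|_\kappa^2=\sum_\beta\frac{\beta!}{|\beta|!}\,\frac{g_\beta^2}{b_{|\beta|}}.
\end{equation}
Let $R\in[1,\infty]$ be the radius of convergence of $\kappa$. By the Cauchy--Schwarz inequality, $g$ extends holomorphically to complex $\z$ with $\|\z\|^2<R$, and
\begin{equation}\label{holo}
|g(\z)|^2\le\|g\|_\kappa^2\,\kappa(\|\z\|^2).
\end{equation}

Two more notions are needed for the examples. We call $\kappa$ \emph{regular} if there is $k_0\ge1$ such that $b_k>0$ and $b_k^{1/k}\to1/R$ along $k=k_0,k_0+2,\dots$. A kernel $\kappa'=\sum b'_ks^k$ is \emph{much smoother} than such a $\kappa$ if, along the same progression,
\begin{equation}\label{smoother}
k^q\max_{|j-k|\le q}b'_j/b_k\to0\quad\text{for every fixed }q.
\end{equation}

\begin{lemma}[Standard activations]\label{activations}
The kernel $\kappa_{\phi,\sigma}$ is regular with $R=1$ for ReLU, softplus, sigmoid and tanh, with $R=1+\sigma^{-2}$ for GELU, with $R=1+\sigma^{-2}/2$ for erf, and with $R=\infty$ for the sine. For each of the six smooth activations and $\sigma'<\sigma$, the kernel $\kappa_{\phi,\sigma'}$ is much smoother than $\kappa_{\phi,\sigma}$.
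\end{lemma}

\begin{proof}
For ReLU, $\kappa(s)=s/4+s\arcsin(s)/(2\pi)$, so $b_k\asymp k^{-3/2}$ for even $k\ge2$. For smooth $\phi$, Gaussian integration by parts gives $b_k=\sigma^{2k-2}(\E\phi^{(k)}(\sigma\xi))^2/(k-1)!$, where $\xi\sim\mathcal N(0,1)$. For the sine this equals $e^{-\sigma^2}\sigma^{2k-2}/(k-1)!$ for odd $k$ and vanishes for even $k$.

In the other cases $\phi^{(l)}(z)=\int_0^\infty\cos(uz)\psi(u)\,du$ with $\psi>0$. Here $l=1$ for sigmoid, tanh and erf, and $l=2$ for softplus and GELU. Up to constant factors, $\psi(u)$ is $u/\sinh(\pi u)$ for softplus and sigmoid, $u/\sinh(\pi u/2)$ for tanh, $(1+u^2)e^{-u^2/2}$ for GELU and $e^{-u^2/4}$ for erf. For $k\ge l$ it follows that $b_k=0$ when $k-l$ is odd, and that otherwise
\[
b_k=\frac{\sigma^{2l-4}}{(k-1)!}\Big(\int_0^\infty u^{k-l}e^{-u^2/2}\psi(u/\sigma)\,du\Big)^2=k^{O(1)}\big(\E\psi(\chi/\sigma)\big)^2 .
\]
Here $\chi$ has the chi distribution with $k-l+1$ degrees of freedom, and $k^{O(1)}$ is a factor between $k^{-C}$ and $k^C$ for large $k$. The variable $\chi-\sqrt k$ has Gaussian tails uniformly in $k$. Hence $b_k=k^{O(1)}e^{-2\pi\sqrt k/\sigma}$ for softplus and sigmoid, and $b_k=k^{O(1)}e^{-\pi\sqrt k/\sigma}$ for tanh. For GELU and erf the integral is a combination of Gaussian moments, and $b_k=k^{O(1)}R^{-k}$ with the stated $R$. All the claims follow from these formulas.
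\end{proof}

\subsection{Anticoncentration theorem}

The finite-width analysis relies on the following result of Kane.

\begin{theorem}[Lemma 9 in \cite{kane}]\label{kane}
Let $P$ be a nonzero real polynomial of degree at most $N$ on $\R^d$, and let $\w,\w'$ be independent standard Gaussian vectors. Then $\Pr(|P(\w)|\le\epsilon|\ip{\nabla P(\w)}{\w'}|)\le CN^2\epsilon$ for all $\epsilon>0$, where $C$ is absolute.
\end{theorem}

The next consequence is known, see \cite{kelley}. We derive it for the norm that we need, which is the Euclidean norm of the full derivative tensor.

\begin{lemma}\label{slow}
If $Q$ has degree at most $N$, then with probability at least $0.9$ we have $\|\nabla^jQ(\w)\|\le CN^3\|\nabla^{j-1}Q(\w)\|$ for all $j\ge1$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Fix $j\le N$ with $\nabla^{j-1}Q\not\equiv0$, and let $P=\ip{\bg}{\nabla^{j-1}Q}$ for an independent standard Gaussian tensor $\bg$. Given $\w$, the variable $\xi=\ip{\nabla P(\w)}{\w'}$ satisfies $\E\xi^2=\|\nabla^jQ(\w)\|^2$ and $\E\xi^4\le9(\E\xi^2)^2$. By the Paley--Zygmund and Chebyshev inequalities, the events $|\xi|\ge\frac12\|\nabla^jQ(\w)\|$ and $|P(\w)|\le6\|\nabla^{j-1}Q(\w)\|$ hold together with conditional probability at least $\frac1{16}-\frac1{36}>\frac1{30}$. Therefore
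\[
\Pr\big(\|\nabla^jQ(\w)\|>A\|\nabla^{j-1}Q(\w)\|\big)\le30\Pr\big(|P(\w)|\le12|\xi|/A\big)\le CN^2/A .
\]
A union bound over $j\le N$ finishes the proof.
\end{proof}

\section{The Kernel Analysis of Separated Data}
\label{transfer}

Let $\X$ be $\delta$-separated with $\tau_\kappa(\X)\ge\tau>0$. Choose $D\ge1$ with $\sum_{k>D}b_k\le\tau^2/4$, and define
\begin{equation}\label{constants}
p=\frac{\tau^2}{4(D+1)\kappa(1)},\qquad q=\Big\lceil\frac1\delta\log\frac2p\Big\rceil,\qquad k_*=2D+q,\qquad c_*=\frac{p^2}{4}.
\end{equation}
None of these numbers depends on $n$ or $d$. Our goal is a lower bound for $\G^{\odot k_*}$. Truncating $\K_\kappa$ at degree $D$ does not give one, because the discarded part has small entries but may have spectral norm of order $n$. We truncate a family of test vectors instead, and then square it.

Call a family $(\bh_i)$ \emph{Bessel} if $\sum_i\ip{\bh_i}{\z}^2\le\|\z\|^2$ for all $\z$. Equivalently, its Gram matrix is at most $\I$. By the Schur product theorem,
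\begin{equation}\label{bessel}
(\bh_i)\text{ is Bessel and }\|\z_i\|\le1\text{ for all }i\quad\Longrightarrow\quad(\bh_i\otimes\z_i)\text{ is Bessel}.
\end{equation}

\subsection{Construct test polynomials}

\begin{lemma}\label{test}
There is a Bessel family $\bu_1,\dots,\bu_n\in(\R^d)^{\otimes D}$ with $\ip{\bu_i}{\x_i^{\otimes D}}^2\ge p$ for all $i$.
\end{lemma}

\begin{proof}
Put $\Phi_i=\Phi(\x_i)$ and $\A_S=\I+\sum_{j\in S}\Phi_j\Phi_j^T$. For every nonempty $S$,
\[
\sum_{i\in S}\Phi_i^T\A_S^{-1}\Phi_i=\tr\big[\K_S(\K_S+\I)^{-1}\big]\ge\tau|S|,
\]
so some term of the sum is at least $\tau$. We place the corresponding point last, remove it and repeat. In the resulting order, the operators $\A_i=\A_{\{1,\dots,i\}}$ and the vectors $\bh_i=\A_i^{-1}\Phi_i$ satisfy $\tau\le\ip{\bh_i}{\Phi_i}<1$. With $\A_0=\I$, the Sherman--Morrison formula gives
\[
\A_{i-1}^{-1}-\A_i^{-1}=\frac{\bh_i\bh_i^T}{1-\ip{\bh_i}{\Phi_i}}\succeq\bh_i\bh_i^T .
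\]
The left side telescopes, as in the analysis of online ridge regression \cite{cesa}. Thus $(\bh_i)$ is Bessel.

Let $\bh_{i,k}$ be the component of $\bh_i$ in $(\R^d)^{\otimes k}$. Since $\|\bh_i\|\le1$, the degrees $k>D$ contribute at most $\tau/2$ to $\ip{\bh_i}{\Phi_i}$. We make the remaining part homogeneous by setting
\[
\bu_i=\frac{1}{\sqrt{(D+1)\kappa(1)}}\sum_{k\le D}\sqrt{b_k}\;\bh_{i,k}\otimes\x_i^{\otimes(D-k)} .
\]
Then $\ip{\bu_i}{\x_i^{\otimes D}}\ge\sqrt p$. For each $k$ the family $(\bh_{i,k}\otimes\x_i^{\otimes(D-k)})_i$ is Bessel by \eqref{bessel}. Since $\sum_{k\le D}\sqrt{b_k}\le\sqrt{(D+1)\kappa(1)}$, the triangle inequality gives $\|\sum_iv_i\bu_i\|\le\|\bv\|$ for all $\bv$.
\end{proof}

\subsection{Calculate a diagonal lower bound}

Squaring turns a square-summable family of functions into an absolutely summable one. This device is classical for interpolating sequences \cite[Chapter VII]{garnett}. Here it replaces the factor $n$ in the usual diagonal dominance argument by a constant.

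\begin{lemma}[Transfer inequality]\label{key}
There is a matrix $\bPi=\diag(\pi_1,\dots,\pi_n)$ with $\pi_i>0$ and $\sum_i\pi_i=n$ such that
\begin{equation}\label{keyineq}
\G^{\odot k}\succeq c_*\bPi^{-1}\quad\text{for all }k\ge k_* .
\end{equation}
\end{lemma}

\begin{proof}
Define the $n\times n$ matrix $\mathbf M$ by
\[
\mathbf M_{ij}=\ip{\bu_i\otimes\bu_i\otimes\x_i^{\otimes q}}{\x_j^{\otimes k_*}}=\ip{\bu_i}{\x_j^{\otimes D}}^2\,\G_{ij}^q .
\]
The family $(\bu_i\otimes\bu_i\otimes\x_i^{\otimes q})$ is Bessel by \eqref{bessel}. Hence
\begin{equation}\label{Mv}
\|\mathbf M\bv\|^2\le\Big\|\sum_jv_j\x_j^{\otimes k_*}\Big\|^2=\bv^T\G^{\odot k_*}\bv .
\end{equation}
Lemma~\ref{test} and the separation give, for every column $j$,
\[
\mathbf M_{jj}\ge p,\qquad\sum_{i\ne j}|\mathbf M_{ij}|\le(1-\delta)^q\sum_i\ip{\bu_i}{\x_j^{\otimes D}}^2\le\frac p2 .
\]
So $\|\mathbf M\bv\|_1\ge\frac p2\|\bv\|_1$, and every column of $\mathbf N=\mathbf M^{-1}$ has $\ell_1$ norm at most $2/p$. The row sums $\nu_i=\sum_j|\mathbf N_{ij}|$ are therefore positive and add up to at most $2n/p$. For $\z=\mathbf M\bv$, the Cauchy--Schwarz inequality gives $v_i^2\le\nu_i\sum_j|\mathbf N_{ij}|z_j^2$, and so $\sum_iv_i^2/\nu_i\le\frac2p\|\z\|^2$. Take $\pi_i=n\nu_i/\sum_j\nu_j\ge p\nu_i/2$. Then $\bv^T\bPi^{-1}\bv\le\frac4{p^2}\|\mathbf M\bv\|^2$, which together with \eqref{Mv} proves the claim for $k=k_*$. For larger $k$ we take the Hadamard product with $\G^{\odot(k-k_*)}$, which is positive semidefinite and has unit diagonal.
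\end{proof}

\section{Upper Bound Derivation for the Least Eigenvalue}
\label{upper}

The weights in Lemma~\ref{key} have mean one, but a single weight could be as large as $n$. We now show that such exceptional points do occur. Given a unit vector $\z_0$ and vectors $\z_1,\dots,\z_{n-1}$ of norm at most $r<1$, the \emph{padded data set} consists of
\[
(\z_0,\mathbf 0)\quad\text{and}\quad\big(\z_j,\sqrt{1-\|\z_j\|^2}\,\be_j\big),\quad j=1,\dots,n-1,
\]
where $\be_1,\dots,\be_{n-1}$ are orthonormal. It is $(1-r)$-separated, even if some of the $\z_j$ coincide. With $\nu_j^2=\kappa(1)-\kappa(\|\z_j\|^2)$, comparing entries shows that
\begin{equation}\label{padded}
\bv^T\K_\kappa\bv=\Big\|\sum_{j\ge0}v_j\Phi(\z_j)\Big\|^2+\sum_{j\ge1}\nu_j^2v_j^2 .
\end{equation}

\begin{lemma}\label{padding}
Let $\X$ be a padded data set.
\begin{enumerate}[(a)]
\item If $g(\z_0)=1$ and $g(\z_j)=0$ for $j\ge1$, then $\lambda_\kappa(\X)\ge\min\{\|g\|_\kappa^{-2},\,\kappa(1)-\kappa(r^2)\}$.
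\item There is $g$ with $\|g\|_\kappa\le1$, $\sum_{j\ge1}g(\z_j)^2\le\kappa(1)$ and $g(\z_0)^2\ge\lambda_\kappa(\X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), pairing with $g$ shows that the first term of \eqref{padded} is at least $v_0^2/\|g\|_\kappa^2$. For (b), $\K_\kappa$ is the Gram matrix of $(\Phi(\z_0),\mathbf0)$ and the vectors $(\Phi(\z_j),\nu_j\be_j)$. The first of these is at distance at least $\sqrt{\lambda_\kappa(\X)}$ from the span of the others. So some $(\bh,\bu)$ of norm at most one is orthogonal to the others and has $\ip{\bh}{\Phi(\z_0)}^2\ge\lambda_\kappa(\X)$. The function $g=\ip{\bh}{\Phi(\cdot)}$ satisfies $g(\z_j)=-\nu_ju_j$ for $j\ge1$.
\end{proof}

The first construction uses a plane curve that leaves the unit disc, turns around and comes back. We place one point on one arm and all the other points on the other arm. A kernel can separate the two arms when its functions need not be analytic as far as the turn. For $\rho>1$ let
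\[
\gamma(w)=\big(\rho\cos w,\ \tfrac14\sin2w\big).
\]
For real $w$ we have $\|\gamma(w)\|^2=\rho^2u+u(1-u)/4$ with $u=\cos^2w$, which is increasing in $u$. Thus there is a unique $w_0\in(0,\pi/2)$ with $\|\gamma(w_0)\|=1$. Put $w_1=\min\{2w_0,\,w_0/2+\pi/4\}$ and $\Gamma=[-\pi/2,-w_1]$. Let $\z_0=\gamma(w_0)$, and let $\z_1,\dots,\z_{n-1}$ be the images under $\gamma$ of the midpoints of $n-1$ equal subintervals of $\Gamma$. We denote the padded data set by $\X_{n,\rho}$. The number $r=\|\gamma(w_1)\|<1$ does not depend on $n$.

\begin{lemma}[Threshold at $R=\rho^2$]\label{hairpin}
Let $\kappa$ have radius of convergence $R$.
\begin{enumerate}[(a)]
\item If $\kappa$ is regular and $R<\rho^2$, then $\inf_n\lambda_\kappa(\X_{n,\rho})>0$.
\item If $R>\rho^2$, then $\lambda_\kappa(\X_{n,\rho})=O(n^{-\vartheta})$ for some $\vartheta>0$. For a given $R>1$, any $\vartheta<1$ can be taken once $\rho$ is close enough to $1$.
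\end{enumerate}
\end{lemma}

\begin{proof}
For (a), consider
\[
g(\zeta_1,\zeta_2)=\zeta_1^{k_0-1}\Big(\zeta_2+\frac{\zeta_1}{2\rho}\sqrt{1-\zeta_1^2/\rho^2}\Big).
\]
At $\gamma(w)$ the bracket equals $\frac12\cos w\,(\sin w+|\sin w|)$. So $g$ vanishes on $\gamma(\Gamma)$ and $g(\z_0)\ne0$. Its monomials are $\zeta_1^{k_0-1}\zeta_2$ and $\zeta_1^{k_0+2j}$ for $j\ge0$, the latter with coefficients $O(\rho^{-2j})$. By \eqref{norm},
\[
\|g\|_\kappa^2\le C\sum_{j\ge0}\rho^{-4j}/b_{k_0+2j}<\infty ,
\]
because $R<\rho^2$. Lemma~\ref{padding}(a), applied to $g/g(\z_0)$, gives the claim.

For (b), by continuity and periodicity there is $h>0$ such that $\sup\|\gamma(w)\|^2<R$ over the strip $|\operatorname{Im}w|\le h$. Take $g$ from Lemma~\ref{padding}(b) and put $F=g\circ\gamma$. By \eqref{holo}, $F$ is holomorphic and bounded in the strip, uniformly in $n$. By Cauchy's estimates, each derivative of $F$ is uniformly bounded on $\Gamma$. Comparing the integral with its Riemann sum, we get
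\[
\int_\Gamma F^2\le\frac{|\Gamma|}{n-1}\sum_{j\ge1}g(\z_j)^2+\frac Cn\le\frac{C'}{n}.
\]
The Gagliardo--Nirenberg inequality $\|F\|_{L^\infty(\Gamma)}\le C_j\|F\|_{L^2(\Gamma)}^{1-1/(2j)}\|F\|_{H^j(\Gamma)}^{1/(2j)}$, with $j$ large, then gives $\sup_\Gamma F^2=O(n^{-1+\epsilon})$ for every $\epsilon>0$.

Let $\omega>0$ be the probability that planar Brownian motion started at $w_0$ hits $\Gamma$ before it leaves the strip. The two-constants theorem \cite{ransford} states that $|F(w_0)|\le(\sup_\Gamma|F|)^\omega(\sup|F|)^{1-\omega}$, the last supremum being over the strip. Hence
\[
\lambda_\kappa(\X_{n,\rho})\le F(w_0)^2=O(n^{-\vartheta})\quad\text{for every }\vartheta<\omega .
\]
As $\rho$ decreases to $1$, the same $h$ can be kept and $w_0\to0$. The length of $\Gamma$ tends to $\pi/2$, while its distance from $w_0$ is at most $3w_0$. An endpoint of a segment is a regular boundary point, so $\omega\to1$.
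\end{proof}

The radius of convergence does not distinguish between two scales of softplus or tanh. The second construction does, by giving each degree its own coordinate.

\begin{lemma}\label{lacunary}
Let $\kappa$ be regular and let $\kappa'$ be much smoother than $\kappa$. Then there is a sequence of $\frac12$-separated data sets along which $\lambda_\kappa$ stays bounded below and $\lambda_{\kappa'}\to0$.
\end{lemma}

\begin{proof}
We work in $\ell_2$ with coordinates $\zeta_0,\zeta_3,\zeta_5,\zeta_7,\dots$, and let $\z_0$ be the unit vector of the coordinate $\zeta_0$. Put
\[
U(\zeta)=\sum_{l\ge3\text{ odd}}c_l\zeta_l^l,\qquad c_l=\sqrt{b_{l+k_0-1}}\,/\,l .
\]
Let $Z$ be the set of finitely supported vectors of norm at most $\frac12$ with $\zeta_0=U(\zeta)$. The function $\zeta_0^{k_0-1}(\zeta_0-U(\zeta))$ vanishes on $Z$ and equals one at $\z_0$. By \eqref{norm} its squared $\kappa$-norm is at most $1/b_{k_0}+1$. So Lemma~\ref{padding}(a) bounds $\lambda_\kappa$ from below, uniformly over all padded data sets made of $\z_0$ and points of $Z$.

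We claim that every $g$ with $\|g\|_{\kappa'}<\infty$ that vanishes on $Z$ also vanishes at $\z_0$. Suppose that $g(\z_0)\ne0$. For a finite set $S$ of odd indices, set the coordinates outside $S\cup\{0\}$ to zero and consider the convergent power series
\[
g_S(y,\zeta_S)=g\big(y+U(\zeta_S),\zeta_S\big)
\]
near the origin. It is divisible by $y$. It is nonzero, because the coefficients of $g_S(y,0)$ add up to $g(\z_0)$. Let $J(S)\ge1$ be the exponent of the largest power of $y$ that divides it. Fix $S$ minimizing $J=J(S)$, and fix a monomial $y^J\zeta_S^\beta$ with coefficient $A\ne0$ in $g_S$.

For any further odd index $l$, the series $g_{S\cup\{l\}}$ is divisible by $y^J$ by minimality. Substituting $y-c_l\zeta_l^l$ for $y$, we obtain
\begin{equation}\label{factor}
g\big(y+U(\zeta_S),\zeta_S,\zeta_l\big)=(y-c_l\zeta_l^l)^J\,Q(y,\zeta_S,\zeta_l)
\end{equation}
for a power series $Q$. Setting $\zeta_l=0$ shows that $\zeta_S^\beta$ has coefficient $A$ in $Q(0,\zeta_S,0)$. Hence $y^{J-1}\zeta_S^\beta\zeta_l^l$ has coefficient $-Jc_lA$ on the right side of \eqref{factor}.

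Put $q=J-1+|\beta|$. Since $U(0)=0$, the same coefficient on the left side is a linear combination of the coefficients of $\zeta^{\beta'}\zeta_l^l$ in $g$, where $\beta'$ is supported on $S\cup\{0\}$ and $|\beta'|\le q$. The weights of this combination do not depend on $l$. By \eqref{norm}, each of these coefficients has square at most $\|g\|_{\kappa'}^2(l+q)^qb'_{l+|\beta'|}$. Therefore
\[
b_{l+k_0-1}\le C\,l^{q+2}\max_{0\le j\le q}b'_{l+j}\quad\text{for all large odd }l,
\]
which contradicts \eqref{smoother}. This proves the claim.

The claim says that $\Phi'(\z_0)$ lies in the closed span of $\Phi'(Z)$, where $\Phi'$ is the feature map of $\kappa'$. Given $\epsilon>0$, choose finitely many $\z_j\in Z$ and $\mu_j\in\R$ with $\|\Phi'(\z_0)-\sum_j\mu_j\Phi'(\z_j)\|^2\le\epsilon$. Form the padded data set in which each $\z_j$ is repeated $N$ times. In \eqref{padded} take $v_0=1$, and give each copy of $\z_j$ the entry $-\mu_j/N$. This shows that $\lambda_{\kappa'}\le\epsilon+\kappa'(1)\sum_j\mu_j^2/N$, which is at most $2\epsilon$ for large $N$.
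\end{proof}

\section{Variation Analysis of the Jacobian}
\label{variation}

We return to the finite network \eqref{resnet}. We call $\phi$ \emph{admissible} if it is not affine and $\phi'$ extends to a bounded holomorphic function on a strip around the real axis. The six smooth activations of Lemma~\ref{activations} are admissible. An admissible $\phi$ is not a polynomial, and $\phi',\phi''$ are bounded on $\R$.

Throughout this section $\phi$ is admissible and $\X$ satisfies \eqref{keyineq}. Constants depend only on $\phi,\cph,\crs,k_*,c_*$, and $n$ is larger than such a constant. We write
\begin{equation}\label{pinorm}
\|\bv\|_\pi^2=\sum_iv_i^2/\pi_i,\qquad\text{so that}\qquad\|\bv\|\le\|\bv\|_1\le\sqrt n\,\|\bv\|_\pi .
\end{equation}
The usual Lipschitz estimate for the Jacobian loses a factor $\|\X\|$. We avoid this loss by comparing the gradient of a single neuron with its own higher derivatives. Let $F_{\bv}(\w)=\sum_iv_i\phi(\ip{\w}{\x_i})$.

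\begin{lemma}[A single neuron]\label{neuron}
There is $C_1$ such that the following holds with $\ell=(\log n)^{-C_1}$. For every $\bv$ with $\|\bv\|_\pi=1$, a standard Gaussian vector $\w$ satisfies
\begin{equation}\label{good}
\|\nabla F_{\bv}(\w+\be)\|\ge\ell\quad\text{for all }\|\be\|\le\ell
\end{equation}
with probability at least $0.7$.
\end{lemma}

\begin{proof}
Let $k=k_*$ and $L=\log n$. The function $\phi$ is holomorphic and $O(L)$ on the Bernstein ellipse of $[-L,L]$ with parameter $1+c/L$. So its $j$-th Chebyshev coefficient on this interval is at most $CL(1+c/L)^{-j}$ \cite[Theorem 8.1]{trefethen}. The $i$-th derivative of the $j$-th Chebyshev polynomial is at most $j^{2i}$ on $[-1,1]$. Truncating the series therefore gives a polynomial $P$ of degree $N\le CL^2$ with $|P^{(i)}-\phi^{(i)}|\le n^{-2}$ on $[-L,L]$ for all $i\le k$. Put $Q(\w)=\sum_iv_iP(\ip{\w}{\x_i})$.

Since $\phi^{(k)}$ is analytic and not identically zero, there is $\nu>0$ with $\Pr(|\phi^{(k)}(\xi)|<2\nu)\le0.05$ for $\xi\sim\mathcal N(0,1)$. Each of the following events has probability at least $0.9$.
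\begin{enumerate}[i.]
\item $|\ip{\w}{\x_i}|\le L-1$ for all $i$, by a union bound.
\item The indices with $|\phi^{(k)}(\ip{\w}{\x_i})|\ge2\nu$ carry at least half of the sum $\sum_iv_i^2/\pi_i=1$, by Markov's inequality.
\item $\|\nabla^jQ(\w)\|\le A\|\nabla^{j-1}Q(\w)\|$ for all $j\ge1$, where $A=CN^3\ge1$, by Lemma~\ref{slow}.
\end{enumerate}
Assume that all three hold. We have $\nabla^kQ(\w)=\sum_iv_iP^{(k)}(\ip{\w}{\x_i})\x_i^{\otimes k}$, so \eqref{keyineq} gives
\[
\|\nabla^kQ(\w)\|^2\ge c_*\sum_i\frac{v_i^2}{\pi_i}P^{(k)}(\ip{\w}{\x_i})^2\ge\frac{c_*\nu^2}{2}.
\]
By the third event, $\|\nabla Q(\w)\|\ge cA^{1-k}$. For $\|\be\|\le1/(3A)$, Taylor's formula and the same event give
\[
\|\nabla Q(\w+\be)-\nabla Q(\w)\|\le\big(e^{A\|\be\|}-1\big)\|\nabla Q(\w)\|\le\tfrac12\|\nabla Q(\w)\| .
\]
Finally, $\|\nabla F_{\bv}(\w+\be)-\nabla Q(\w+\be)\|\le n^{-2}\|\bv\|_1\le n^{-3/2}$. Since $A\le CL^6$, the lemma follows.
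\end{proof}

Next we control the residual layers. The balance of the signs in $\ba$ makes their contribution a martingale in the depth. Let $\Bc(\bt_0,R)$ be the Euclidean ball of radius $R$ in parameter space, and let $\bp_i^{(h)}$ be the gradient of $f(\x_i,\bt)$ with respect to $\x_i^{(h)}$.

\begin{lemma}[The residual layers]\label{residual}
Let $m\ge n$, and let $H=1$ or $H\ge m^2$. With probability at least $1-1/(2n)$ the following hold for all $i$.
\begin{enumerate}[(a)]
\item On $\Bc(\bt_0,\sqrt m)$, the gradient $\nabla_{\bt}f(\x_i,\bt)$ has norm at most $C$ and is $C$-Lipschitz.
\item On the same ball, $\|\bp_i^{(1)}-\ba\|\le C$.
\item $|f(\x_i,\bt_0)|\le\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\ge2$ put $\omega_h=1+\|\W_0^{(h)}\|/\sqrt m$, so that $\|\W^{(h)}\|\le\omega_h\sqrt m$ on the ball. Let $\mathcal E$ be the event that $\sum_{h\ge2}\omega_h^2\le16H$ and $\|\W_0^{(1)}\x_i\|\le2\sqrt m$ for all $i$. We have $\E\|\W_0^{(h)}\|^2\le4m+1$, and $(\sum_{h\ge2}\|\W_0^{(h)}\|^2)^{1/2}$ is a $1$-Lipschitz function of the weights. Gaussian concentration gives $\Pr(\mathcal E)\ge1-(n+1)e^{-cm}$.

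On $\mathcal E$ we have $\|\x_i^{(1)}\|\le C_0$ throughout the ball. Run the layers $2,\dots,H$ from an arbitrary input $\x^{(1)}$ of norm at most $C_0$, with weights from the ball. The derivative of layer $h$ is
\[
\T_h=\I+\frac{\crs}{H\sqrt m}\diag\big(\phi'(\W^{(h)}\x^{(h-1)})\big)\W^{(h)} .
\]
Both $\|\T_h\|$ and $(1+\|\x^{(h)}\|)/(1+\|\x^{(h-1)}\|)$ are at most $1+C\omega_h/H$. Since $\sum_h\omega_h\le4H$, all states and all products of consecutive $\T_h$ have norm at most $C$.

Now compare two such runs, with inputs $\x^{(1)},\tilde\x^{(1)}$ and with weights that differ by matrices $\mathbf E_h$. Put
\[
\Delta=\sqrt m\,\|\x^{(1)}-\tilde\x^{(1)}\|+\Big(\frac1H\sum_{h\ge2}\|\mathbf E_h\|^2\Big)^{1/2}.
\]
The distances $d_h$ between the states obey $d_h\le(1+C\omega_h/H)d_{h-1}+C\|\mathbf E_h\|/(H\sqrt m)$, so $d_h\le C\Delta/\sqrt m$. The preactivations of layer $h$ then differ by at most $C(\omega_h\Delta+\|\mathbf E_h\|)$, and $\|\T_h-\tilde\T_h\|\le C\omega_h(\omega_h\Delta+\|\mathbf E_h\|)/H$. Summing over the layers with the Cauchy--Schwarz inequality, and using $\bp^{(h)}=\T_{h+1}^T\cdots\T_H^T\ba$, we get
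\begin{equation}\label{back}
\|\bp^{(h)}\|\le C\sqrt m,\qquad\|\bp^{(h)}-\tilde\bp^{(h)}\|\le C\sqrt m\,\Delta .
\end{equation}

With $\x^{(0)}=\x$, the gradient of $f$ with respect to $\W^{(h)}$ is the rank-one matrix
\[
\big(\bp^{(h)}\odot\phi'(\W^{(h)}\x^{(h-1)})\big)\,(\x^{(h-1)})^T,
\]
multiplied by $\sqrt{\cph/m}$ if $h=1$ and by $\crs/(H\sqrt m)$ if $h\ge2$. These blocks have norm at most $C$ and $C/H$, respectively. Two parameter vectors at distance $\varepsilon$ have $\Delta\le C\varepsilon$, so their blocks differ by at most $C\varepsilon$ and $C\omega_h\varepsilon/H$ in Frobenius norm. Summing over $h$ proves (a).

Part (b) is trivial for $H=1$, so let $H\ge m^2$. Fix a deterministic input $\x^{(1)}$ of norm at most $C_0$ and a unit vector $\bu_1$. At the initial weights put $\bu_h=\T_h\bu_{h-1}$. If $\w_1,\dots,\w_m$ are the rows of $\W_0^{(h)}$, then
\[
\ba^T\bu_h-\ba^T\bu_{h-1}=\frac{\crs}{H\sqrt m}\sum_{j=1}^ma_j\,\phi'(\ip{\w_j}{\x^{(h-1)}})\ip{\w_j}{\bu_{h-1}} .
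\]
Given the earlier layers, the factors that multiply the $a_j$ are i.i.d.\ with sub-Gaussian norm $O(\|\bu_{h-1}\|)$. Their means cancel because $\sum_ja_j=0$. So $\ba^T\bu_h$ is a martingale whose increments are conditionally sub-Gaussian with variance proxy $C\|\bu_{h-1}\|^2/H^2$. We stop it when $\|\bu_h\|$ first exceeds the constant bound that holds on $\mathcal E$. Azuma's inequality then gives
\[
\Pr\big(\mathcal E\text{ and }|\ip{\bp^{(1)}-\ba}{\bu_1}|>1\big)\le2e^{-cH}.
\]
Let $\x^{(1)}$ range over a $1/m$-net of the ball of radius $C_0$, and let $\bu_1$ range over a $1/2$-net of the sphere. There are at most $(Cm)^m$ pairs. So on $\mathcal E$, outside an event of probability $e^{-cm^2}$, we have $\|\bp^{(1)}-\ba\|\le2$ for all inputs in the net. The run defined by any $\x_i$ and any $\bt\in\Bc(\bt_0,\sqrt m)$ is within $\Delta\le1/\sqrt m+\sqrt{m/H}\le2/\sqrt m$ of one of these runs. Now \eqref{back} gives (b).

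For the same reason, $\ba^T\x_i^{(h)}$ is a centered martingale at $\bt_0$. Its first term has variance proxy $C$, and its later increments have variance proxy $C\|\x_i^{(h-1)}\|^2/H^2$. Stopping as before, we find that (c) fails on $\mathcal E$ with probability at most $2ne^{-c\log^2n}$.
\end{proof}

\begin{lemma}[Lower bound over a ball]\label{ball}
Let $\alpha=\ell\min\{1/2,\sqrt{\cph}/4\}$. If $m\ge n(\log n)^C$, and $H=1$ or $H\ge m^2$, then with probability at least $1-1/n$ the conclusions of Lemma~\ref{residual} hold and
\[
\Jc(\bt)\Jc(\bt)^T\succeq\alpha^2\,\bPi^{-1}\quad\text{for all }\bt\in\Bc(\bt_0,\alpha\sqrt m).
\]
\end{lemma}

\begin{proof}
Let $\Jc_1$ be the Jacobian of the network with $H=1$ and the same first layer, whose rows are $\w_1,\dots,\w_m$. Then
\[
\|\Jc_1^T\bv\|^2=\frac{\cph}{m}\sum_{j=1}^m\|\nabla F_{\bv}(\w_j)\|^2 .
\]
Take a $1/n$-net of the unit sphere of $\|\cdot\|_\pi$ with at most $(3n)^n$ elements. By Lemma~\ref{neuron} and Hoeffding's inequality, outside an event of probability $(3n)^ne^{-0.08m}\le1/(2n)$, every $\bv$ in the net has at least $m/2$ initial rows that satisfy \eqref{good}. At any point of the ball, at most $m/4$ rows have moved by more than $\ell$. Hence $\|\Jc_1^T\bv\|\ge\sqrt{\cph}\,\ell/2$ for all $\bv$ in the net.

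The rows of $\Jc_1$ have norm at most $C$. By \eqref{pinorm}, passing from the net to the whole sphere costs at most $C/\sqrt n$. By Lemma~\ref{residual}(b), each row of the first-layer block of $\Jc(\bt)$ is within $C/\sqrt m$ of the corresponding row of $\Jc_1$, which costs at most $C\sqrt{n/m}$. The other blocks can only increase the norm. Thus, whenever $\|\bv\|_\pi=1$,
\[
\|\Jc(\bt)^T\bv\|\ge\frac{\sqrt{\cph}\,\ell}{2}-\frac C{\sqrt n}-C\sqrt{\frac nm}\ge\alpha .\qedhere
\]
\end{proof}

\section{Main Result and Future Work}
\label{main}

We can now state which properties are shared by all kernels. In the next theorem the sizes $n$ and the dimensions $d$ of the data sets are arbitrary, and all constants are uniform over the family.

\begin{theorem}[Memorization transfers]\label{thm1}
Let $\mathcal X$ be a family of $\delta$-separated data sets that is closed under taking nonempty subsets. The following statements are equivalent.
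\begin{enumerate}[(a)]
\item For some kernel $\kappa$, we have $\inf_{\X\in\mathcal X}\tau_\kappa(\X)>0$.
\item There are $k_*\ge1$ and $c_*>0$ such that every $\X\in\mathcal X$ satisfies \eqref{keyineq} for some positive diagonal $\bPi$ of trace $n$.
\item For every non-polynomial kernel $\kappa$ there is $C$ such that $\K_\kappa$ is invertible and $\y^T\K_\kappa^{-1}\y\le Cn\|\y\|_\infty^2$ for all $\X\in\mathcal X$ and all $\y$.
\item For every non-polynomial kernel $\kappa$ there is $C$ such that $\frac1n\|e^{-t\K_\kappa}\y\|^2\le C\|\y\|_\infty^2/t$ for all $\X\in\mathcal X$, all $\y$ and all $t>0$.
\item For some kernel $\kappa$ and some $t>0$, uniformly random signs $\y$ satisfy $\frac1n\E\|e^{-t\K_\kappa}\y\|^2\le\frac12$ for all $\X\in\mathcal X$.
\end{enumerate}
They hold if $\lambda_\kappa$ is bounded below on $\mathcal X$ for one kernel. When they hold, every non-polynomial kernel satisfies $\lambda_\kappa(\X)\ge c/n$ with a constant $c>0$. For $0<\epsilon<1$ it also satisfies $\lambda_\kappa\ge c\epsilon$ after the removal of at most $\epsilon n$ points, and these points do not depend on the kernel.
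\end{theorem}

\begin{proof}
Lemma~\ref{key} shows that (a) implies (b). Given (b), a non-polynomial kernel satisfies
\[
\K_\kappa\succeq c\,\bPi^{-1},\qquad c=c_*\sum_{k\ge k_*}b_k>0 .
\]
Hence $\y^T\K_\kappa^{-1}\y\le c^{-1}\sum_i\pi_iy_i^2$, which gives (c). The two eigenvalue bounds also follow, since $\pi_i\le n$ and at most $\epsilon n$ of the weights exceed $1/\epsilon$.

The inequality $\mu e^{-2t\mu}\le1/(2et)$ gives $\|e^{-t\K_\kappa}\y\|^2\le\y^T\K_\kappa^{-1}\y/(2et)$, so (c) implies (d). Taking $\kappa(s)=e^s$ and $t=2C$ in (d) gives (e). Statement (e) says that $\tr(\I-e^{-2t\K_\kappa})\ge n/2$. Since $1-e^{-2t\mu}\le(1+2t)\mu/(1+\mu)$ for $\mu\ge0$ and $\mathcal X$ is closed under subsets, we get $\tau_\kappa(\X)\ge1/(2+4t)$, which is (a). Finally, a lower bound on $\lambda_\kappa$ gives (a) by \eqref{tau}.
\end{proof}

Closure under subsets is harmless, because $\tau_\kappa$ and $\lambda_\kappa$ can only increase on a subset. Separation cannot be dropped, since the pair $\{\x,-\x\}$ is well conditioned for ReLU and singular for tanh. The next theorem shows that the statement ``$\lambda(\X)$ is bounded below'' cannot be added to the list.

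\begin{theorem}[The least eigenvalue does not transfer]\label{thm2}\leavevmode
\begin{enumerate}[(a)]
\item Let $0<\epsilon<1$ and $\sigma>0$. There are uniformly separated data sets of every size $n\ge2$ for which, at scale $\sigma$, we have $\lambda(\X)=\Omega(1)$ for ReLU, softplus, sigmoid and tanh, and $\lambda(\X)=O(n^{-1+\epsilon})$ for GELU, erf and sine. Consequently, neither the exponent of $1/n$ nor the exponent of $1/t$ in Theorem~\ref{thm1} can be improved.
\item Let $\phi$ be GELU or erf, and let $\sigma_c>0$. There are uniformly separated data sets of every size $n\ge2$ with $\lambda(\X)=\Omega(1)$ at each scale $\sigma>\sigma_c$, and with $\lambda(\X)=O(n^{-\vartheta(\sigma)})$, $\vartheta(\sigma)>0$, at each scale $\sigma<\sigma_c$.
\item Let $\phi$ be softplus, sigmoid, tanh, GELU, erf or sine, and let $\sigma'<\sigma$. There are $\frac12$-separated data sets along which $\lambda(\X)$ stays bounded below at scale $\sigma$ and tends to zero at scale $\sigma'$.
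\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $\X_{n,\rho}$ with $\rho$ close to $1$ and apply Lemmas~\ref{activations} and~\ref{hairpin}. For the last three activations and random signs $\y$, at time $t=n^{1-\epsilon}$ we have
\[
\frac1n\E\|e^{-t\bm\Sigma(\X)}\y\|^2\ge\frac{e^{-2t\lambda(\X)}}{n}\ge c\,t^{-1/(1-\epsilon)} .
\]
For (b), use the same lemmas with $\rho^2$ equal to the radius of convergence at scale $\sigma_c$. Part (c) follows from Lemmas~\ref{activations} and~\ref{lacunary}.
\end{proof}

The rescaling step in \cite{gulcu} concerns the matrix \eqref{sigma} without the factor $\G$. Its kernel is $\kappa_{\phi,\sigma}(s)/s$, which also satisfies Lemma~\ref{activations}. So Theorem~\ref{thm2} applies to it, and no constant factor can repair that step. The weighted bound of Lemma~\ref{ball} gives the following guarantee instead.

\begin{theorem}[Nearly linear width]\label{thm3}
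Let $\phi$ be admissible, let $\kappa$ be any kernel, and let $\delta,\tau>0$. There is $C=C(\phi,\kappa,\delta,\tau,\cph,\crs)$ with the following property. Let $\X$ be a $\delta$-separated data set with $n\ge C$ and $\tau_\kappa(\X)\ge\tau$, and let $\|\y\|\le\sqrt n$. Run gradient descent on the ResNet \eqref{resnet}, with $H=1$ or $H\ge m^2$, and with step size $0<\eta\le1/(Cn\log n)$.
\begin{enumerate}[(a)]
\item If $0<\epsilon<1$ and $m\ge n(\log n)^C/\epsilon^2$, then with probability at least $1-1/n$ some iterate with $t\le(\log n)^C/(\eta\epsilon^2)$ satisfies
\[
\frac1n\sum_{i=1}^n|f(\x_i,\bt_t)-y_i|\le\epsilon .
\]
\item If $m\ge n^2(\log n)^C$, then with probability at least $1-1/n$ all iterates satisfy
\[
\|\br(\bt_t)\|^2\le\Big(1-\frac{\eta}{n(\log n)^C}\Big)^t\|\br(\bt_0)\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{key} gives \eqref{keyineq}, and we work on the event of Lemma~\ref{ball}. Write $\br_t=\br(\bt_t)$, $\bg_t=\Jc(\bt_t)^T\br_t$ and $\Lambda=2\sqrt n\log n$, so that $\|\br_0\|\le\Lambda$. Below, $C'$ denotes constants that come from Section~\ref{variation}.

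Suppose that $\bt_t\in\Bc(\bt_0,\alpha\sqrt m)$ and $\|\br_t\|\le\Lambda$. By Lemma~\ref{residual}(a), the next step has length at most $\eta C'\sqrt n\Lambda\le1$, so it stays in $\Bc(\bt_0,\sqrt m)$. Along this step $\|\br\|\le\Lambda+C'\sqrt n$, and the Hessian of the loss has norm at most $\|\Jc\|^2+C'\|\br\|_1\le C'n\log n$. The descent lemma and Lemma~\ref{ball} give
\begin{equation}\label{descent}
\|\br_{t+1}\|^2\le\|\br_t\|^2-\eta\|\bg_t\|^2,\qquad\|\bg_t\|\ge\alpha\|\br_t\|_\pi .
\end{equation}

For (a), let $T=\lceil\Lambda^2/(\eta\alpha^2n\epsilon^2)\rceil$. If \eqref{descent} holds up to a time $t<T$, then the Cauchy--Schwarz inequality gives
\[
\|\bt_{t+1}-\bt_0\|^2\le\eta T\sum_{j\le t}\eta\|\bg_j\|^2\le\eta T\Lambda^2\le\frac{32\,n\log^4n}{\alpha^2\epsilon^2}\le\alpha^2m .
\]
By induction, \eqref{descent} holds for all $t<T$. So some $t<T$ has $\|\bg_t\|^2\le\Lambda^2/(\eta T)\le\alpha^2n\epsilon^2$. For this $t$, \eqref{pinorm} and \eqref{descent} give $\|\br_t\|_1\le\sqrt n\|\br_t\|_\pi\le\epsilon n$.

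For (b), \eqref{pinorm} and \eqref{descent} give $\|\bg_t\|\ge\alpha\|\br_t\|/\sqrt n$. It follows that
\[
\|\br_{t+1}\|^2\le\Big(1-\frac{\eta\alpha^2}{n}\Big)\|\br_t\|^2,\qquad\|\br_t\|-\|\br_{t+1}\|\ge\frac{\alpha}{2\sqrt n}\,\eta\|\bg_t\| .
\]
As in \cite{oymak}, the second inequality bounds the length of the trajectory by $2\sqrt n\Lambda/\alpha\le\alpha\sqrt m$. By induction the iterates never leave the ball, and the first inequality holds for all $t$.
\end{proof}

The kernel $\kappa$ in Theorem~\ref{thm3} need not be related to $\phi$. For example, a bound $\lambda(\X)\ge c$ for ReLU certifies that a GELU network of width $n\,\mathrm{polylog}(n)$ learns $99$ percent of any sign labels on separated data. This includes the data sets of Theorem~\ref{thm2}(a), on which the least eigenvalue for GELU is nearly as small as $1/n$. The hypothesis forces $n\le d^{k_*}$ by \eqref{keyineq}, so the results concern data whose dimension grows with the sample size. The exponent of the logarithm also depends on $\tau$ and $\delta$. The following questions remain open.
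\begin{enumerate}[i.]
\item Does Theorem~\ref{thm3} hold for the intermediate depths $1<H<m^2$, and without the logarithmic factors?
\item Under the same hypothesis, what is the smallest width at which the loss converges to zero?
\item Does the least eigenvalue itself transfer between kernels with polynomially decaying coefficients, such as the tangent kernel and the random feature kernel of ReLU? Neither construction of Section~\ref{upper} applies to such a pair.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{zhang} C.~Zhang, S.~Bengio, M.~Hardt, B.~Recht, and O.~Vinyals. Understanding deep learning requires rethinking generalization. In \emph{ICLR}, 2017.

\bibitem{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem{du} S.~S. Du, J.~D. Lee, H.~Li, L.~Wang, and X.~Zhai. Gradient descent finds global minima of deep neural networks. In \emph{ICML}, 2019.

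\bibitem{arora} S.~Arora, S.~S. Du, W.~Hu, Z.~Li, and R.~Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. In \emph{ICML}, 2019.

\bibitem{oymak} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.

\bibitem{nguyenmondelli} Q.~Nguyen and M.~Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. arXiv:2002.07867, 2020.

\bibitem{bombari} S.~Bombari, M.~H. Amani, and M.~Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. In \emph{NeurIPS}, 2022.

\bibitem{marion} P.~Marion, Y.-H. Wu, M.~E. Sander, and G.~Biau. Implicit regularization of deep residual networks towards neural ODEs. In \emph{ICLR}, 2024.

\bibitem{gulcu} T.~C. Gulcu. Stronger convergence results for deep residual networks: Network width scales linearly with training data size. arXiv:1911.04351, 2019.

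\bibitem{nmm} Q.~Nguyen, M.~Mondelli, and G.~Mont\'ufar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. arXiv:2012.11654, 2020.

\bibitem{montanari} A.~Montanari and Y.~Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. \emph{Annals of Statistics}, 50(5), 2022.

\bibitem{karhadkar} K.~Karhadkar, M.~Murray, and G.~Mont\'ufar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.

\bibitem{panigrahi} A.~Panigrahi, A.~Shetty, and N.~Goyal. Effect of activation functions on the training of overparametrized neural nets. In \emph{ICLR}, 2020. arXiv:1908.05660.

\bibitem{becchetti} L.~Becchetti, M.~Russo, and R.~Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

\bibitem{bietti} A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. In \emph{ICLR}, 2021.

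\bibitem{chenxu} L.~Chen and S.~Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. In \emph{ICLR}, 2021.

\bibitem{daniely} A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In \emph{NeurIPS}, 2016.

\bibitem{kane} D.~M. Kane. The correct exponent for the Gotsman--Linial conjecture. \emph{Computational Complexity}, 23, 2014. arXiv:1210.1283.

\bibitem{kelley} Z.~Kelley and R.~Meka. Random restrictions and PRGs for PTFs in Gaussian space. In \emph{Computational Complexity Conference}, 2022.

\bibitem{cesa} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{garnett} J.~B. Garnett. \emph{Bounded Analytic Functions}. Springer, revised edition, 2007.

\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

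\bibitem{trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

\end{thebibliography}

\end{document}
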